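Claude

*Autonomous unpublished manuscript*

UDC 519.8

# The cost of keeping all but a few suppliers at their volume bounds

A product with constant demand is bought over a finite period from suppliers with minimum lots and capacities. Delivery costs are fixed plus linear, storage is charged per unit of stock and time, and repeated deliveries are allowed. We require all but $k$ suppliers to be unused, to ship minimum lots only, or to be used to capacity. The worst-case ratio of the resulting cost to the optimum is exactly $4/3$ for $k=1$ and exactly $9/8$ for every $k\ge2$. With one delivery per supplier the ratio is unbounded.

## § 1. Problem statement

A product is consumed at rate $\lambda$, and $P>0$ units are needed over the planning period. Supplier $i=1,\dots,n$ ships lots of size at least $m_i>0$, and at most $M_i\ge m_i$ units in total. A lot of size $v$ from this supplier costs $\alpha_i+\beta_iv$, where $\alpha_i,\beta_i\ge0$. Each lot arrives when the previous one runs out. At unit storage cost $h>0$, storing the lot therefore costs $\gamma v^2$, where $\gamma=h/(2\lambda)$.

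A *plan* consists of numbers of deliveries $r_i\ge0$ and lot sizes $x_{ij}$ satisfying (2) below. Burlakova and Servakh [1] studied the problem

$$\sum_{i=1}^n\sum_{j=1}^{r_i}\left(\alpha_i+\beta_ix_{ij}+\gamma x_{ij}^2\right)\to\min,\tag{1}$$

$$x_{ij}\ge m_i,\qquad X_i:=\sum_{j=1}^{r_i}x_{ij}\le M_i,\qquad \sum_{i=1}^nX_i\ge P.\tag{2}$$

We assume $\sum_i M_i\ge P$. For a given $r_i\ge 1$, the volume $X_i$ ranges from $r_im_i$ to $M_i$. Call supplier $i$ *tight* if $X_i=r_im_i$ or $X_i=M_i$, and *free* otherwise. In particular, an unused supplier is tight.

When storage costs nothing, a theorem of Chauhan and Proth [2] gives an optimal plan with at most one free supplier. Approximation schemes for that case were developed in [3, 4]. An example in [1] shows that storage costs destroy this property. For single deliveries and integer data, the pseudopolynomial algorithm of [1] accordingly tries every possible number $H$ of free suppliers, on a grid of step $1/(Hh)$.

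We ask how much is lost by insisting on the property anyway. Let $\mathrm{OPT}$ be the optimum of (1)–(2), and let $\mathrm{OPT}_k$ be the least cost of a plan with at most $k$ free suppliers. Put

$$\rho_k=\sup\ \mathrm{OPT}_k/\mathrm{OPT},$$

where the supremum is over all instances with any number of suppliers. These ratios do not seem to have been studied. The approximation scheme of [5] allows more general cost functions, but its guarantee concerns the objective value. Cyclic purchasing from several suppliers is treated in [6]. Closest in spirit is [7], which bounds the loss from keeping only one or two warehouses in a different inventory model.

As an example, take two suppliers with $\gamma=1$, $\alpha_i=2$, $\beta_i=0$, $m_i=\varepsilon$, $M_i=2-\varepsilon$, and let $P=2$, with $\varepsilon$ small. One unit from each supplier costs $6$. Every plan uses both suppliers, and a plan with four or more lots costs more than $8$. In a plan with at most three lots and a tight supplier, some supplier delivers a volume $V\in[2-2\varepsilon,2]$. Such a plan costs at least

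$$2+\min\{2+V^2,\ 4+V^2/2\}=4+V^2.$$

Letting $\varepsilon\to0$ gives $\rho_1\ge4/3$.

We prove that this example is the worst one. A second free supplier improves the guarantee, and no fixed number of further ones improves it again:

$$\rho_1=\frac43,\qquad \rho_2=\rho_3=\dots=\frac98 .$$

The upper bounds come from an algorithm that rounds any given plan in $O(n\log n)$ arithmetic operations.

## § 2. Linear bounds on the costs

Fix a plan. Without increasing its cost, we may assume that each supplier delivers its volume in equal lots, and in the cheapest admissible number of them. Suppliers that are now tight will not be changed, and we omit their costs.

For a free supplier, dropping its index, put

$$A=r\alpha,\quad B=\beta X,\quad Q=\frac{\gamma X^2}{r},\quad c=A+B+Q,\quad y=\frac{rm}{X}<1,\quad z=\frac MX>1 .$$

Its present cost is $c$. We say that the supplier is at *level* $t$ when it delivers volume $tX$. With $\nu r$ equal lots, $\nu=1,2,\dots$, level $t$ is admissible if $\nu y\le t\le z$, and it costs $\nu A+tB+t^2Q/\nu$. Define

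$$f(t)=\min_{\nu=1,2,\dots}\left(\nu A+tB+t^2Q/\nu\right),\qquad t\ge0 .$$

This function will be used only when $A>0$.

Call the supplier *rigid* if $A<2y^2Q$, and *flexible* otherwise. If $y\le\frac12$, doubling the number of lots is admissible and does not lower the cost, so $A\ge Q/2\ge2y^2Q$. It follows that every rigid supplier has $y>\frac12$, and every flexible supplier has

$$A\ge Q/2.\tag{3}$$

**Lemma 1.** *A flexible supplier can deliver any level $t\in[y,z]$ at cost $f(t)$, and is then tight at $t=y$ and $t=z$. Moreover,*

$$f(t)=A+tB+t^2Q\quad(0\le t\le1),\qquad f(t)\le\tfrac{16}{15}\,ct\quad(t\ge1).\tag{4}$$

PROOF. Let $\nu$ be the smallest minimizer in the definition of $f(t)$. If $\nu\ge2$, comparison with $\nu-1$ gives

$$t^2>\nu(\nu-1)A/Q\ge2\nu(\nu-1)y^2\ge\nu^2y^2.\tag{5}$$

So $\nu$ is admissible. By (3) and (5), $\nu=1$ whenever $t\le1$. This gives the first formula in (4) and tightness at $y$.

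The second formula is the classical power-of-two estimate (see [8]). Put $\tau=t\sqrt{Q/A}$. If $\tau\le1$, then $f(t)/t\le A/t+B+tQ\le c$, because $A/t+tQ$ decreases on $[1,\sqrt{A/Q}]$. If $\tau>1$, choose a power of two $\nu\ge1$ with $1/\sqrt2\le\nu/\tau\le\sqrt2$. Then

$$\frac{f(t)}t\le B+\frac3{\sqrt2}\sqrt{AQ}\le\frac{3}{2\sqrt2}\,c<\frac{16}{15}\,c.\qquad\blacksquare$$

**Lemma 2.** *For a flexible supplier, $f(t)\le wA+tB+vQ$ in each of the following cases. In case* (b), *$(t_0,\omega)$ is $(\frac12,\frac74)$ or $(\frac34,2)$.*

| case | range of $t$ | $w$ | $v$ |
|---|---|---|---|
| (a) | $0\le t\le\frac32$ | $1+\frac8{27}t$ | $\frac76t$ |
| (b) | $t\ge t_0$ | $1+(t-t_0)/\omega$ | $t_0^2+\omega(t-t_0)$ |
| (c) | $1\le t\le3$ | $\frac43+\frac49(t-\frac54)$ | $\frac43+\frac{16}9(t-\frac54)$ |
| (d) | $t\ge\frac54$ | $\frac43+\frac12(t-\frac54)$ | $\frac43+2(t-\frac54)$ |

PROOF. Let $\varphi$ be the piecewise linear interpolation of $1/\nu$ between the positive integers. Averaging two consecutive values of $\nu$ gives, for every real $w\ge1$,

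$$f(t)\le wA+tB+\varphi(w)t^2Q.\tag{6}$$

We have $\varphi(w)=(3-w)/2$ on $[1,2]$ and $\varphi(w)=(5-w)/6$ on $[2,3]$. For $2\le\nu\le w\le\nu+1$,

$$w\varphi(w)=1+\frac{(w-\nu)(\nu+1-w)}{\nu(\nu+1)}\le1+\frac1{8w},$$

and hence $\varphi(w)\le1/(w-\frac18)$ for $w\ge2$. It is enough to check that $t^2\varphi(w)\le v$.

(a) Here $w\le2$ and $t\varphi(w)=t(1-\frac4{27}t)\le\frac76$.

(b) Put $\delta=t-t_0$ and note that $\frac78\omega\ge2t_0$. If $w\le2$, then

$$t^2\varphi(w)=t_0^2+\delta\left(t_0+t-\frac{t^2}{2\omega}\right)\le t_0^2+\delta\left(t_0+\frac\omega2\right)\le v.$$

If $w\ge2$, then $(w-\frac18)v\ge t_0^2+\frac78\omega\delta+\delta^2\ge t^2$.

(c) For $1\le t\le\frac{11}4$ we have $w\le2$ and

$$v-t^2\varphi(w)=\tfrac29(t-1)(t-2)^2\ge0.$$

For $\frac{11}4\le t\le3$ the same difference equals $\frac1{27}\left[3+(3-t)(13t-2t^2-9)\right]>0$.

(d) For $t\le3$ the bound follows from (c). For $t\ge3$ we have $w\ge2$ and $(w-\frac18)v=t^2+\frac7{12}t-\frac{49}{72}\ge t^2$. $\blacksquare$

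We now describe the construction common to both theorems. Each free supplier receives an interval of levels $I\ni1$ and a nondecreasing affine function $L$, of one of two types.

* **Type I.** The left end of $I$ is $y$. Every level $t\in I$ can be delivered at cost at most $L(t)$, with the supplier tight at both ends of $I$.
* **Type II.** The supplier is flexible, $I=[0,z]$, $L(0)\ge0$, and $L\ge f$ on $[1,z]$.

For either type, at an end of $I$ the supplier can be made tight at cost at most $L$. Level $0$ means that it is not used.

A rigid supplier always receives

$$I=[y,\min\{z,2y\}],\qquad L(t)=A+tB+(3yt-2y^2)Q\le A+tB+\tfrac98t^2Q.\tag{7}$$

This is of type I. Indeed, $t^2\le3yt-2y^2$ on $I$. If the right end of $I$ is $2y$, it can be delivered in $2r$ minimum lots at cost $2A+2yB+2y^2Q\le L(2y)$.

If there are suppliers of type II, one of them is declared *leading* and set aside. Let $S$ be the set of the remaining free suppliers. Take an optimal vertex $(t_l)$ of the continuous knapsack problem

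$$\sum_{l\in S}L_l(t_l)\to\min,\qquad \sum_{l\in S}t_lX_l=\sum_{l\in S}X_l,\qquad t_l\in I_l.\tag{8}$$

Its value $\Lambda$ is at most $\sum_{l\in S}L_l(1)$. At most one $t_i$ is interior to its interval, and we call that supplier $i$ *critical*.

Suppose there is no leading supplier or no critical one. Leaving the leading supplier, if any, unchanged, we obtain a plan with at most one free supplier. If $\rho\ge1$ and $L_l(1)\le\rho c_l$ for all $l$, the cost has grown by a factor of at most $\rho$. We may therefore assume below that both suppliers exist.

Choose the unit of volume so that the leading supplier has $X=1$. The *position* of $i$ is its volume minus the volume at the left end of $I_i$. We use the following notation for the solution of (8):

* $b>0$ is the position of $i$;
* $a>0$ is the additional volume that would bring $i$ to the right end of $I_i$;
* $\mu\ge0$ is the slope of $L_i$ per unit of volume.

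An *exchange* assigns admissible deliveries to the leading and critical suppliers without decreasing their total volume. Its *value* is the sum of their new costs minus $L_i(t_i)$. It produces a plan of cost at most $\Lambda$ plus this value, in which only these two suppliers can be free.

## § 3. Plans with two or more free suppliers

**Lemma 3.** *Let a supplier be flexible, and let $b,d>0$. Then*

$$d\,f(1+b)+b\,f(1-d)\le\tfrac98c\,(b+d)\qquad\text{if } b+d\le1,\tag{9}$$

$$d\,f(1+b)+b\,f(\tfrac34)\le\tfrac98c\,(b+d)\qquad\text{if } b+2d\le1.\tag{10}$$

PROOF. For (9), put $p=d/(b+d)$. Taking $\nu=1$ at both levels gives

$$pf(1+b)+(1-p)f(1-d)\le c+bdQ.$$

Since $bd\le p$, this suffices when $p\le\frac18$. Otherwise, apply (6) at level $1+b$ with $w=1+1/(8p)\le2$. The bound becomes

$$\tfrac98A+B+\left(1+bd-\tfrac1{16}(1+b)^2\right)Q.$$

As $d\le1-b$, the coefficient of $Q$ is at most $\frac98-\frac1{16}(17b^2-14b+3)<\frac98$.

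Inequality (10) is affine in $d$ and holds at $d=0$. At $d=(1-b)/2$ it reads

$$(1-b)\big(f(1+b)-c\big)-2b\big(c-f(\tfrac34)\big)\le\tfrac18(1+b)c.$$

The left side is at most $(\frac b2-b^2)B+(\frac98b-b^2-b^3)Q$. Since

$$b^3+b^2-b+\tfrac5{27}=(b-\tfrac13)^2(b+\tfrac53)\ge0,$$

this is at most $\frac1{16}B+(\frac b8+\frac5{27})Q$. By (3), the right side is at least $(1+b)(\frac18B+\frac3{16}Q)$, which is larger. $\blacksquare$

**Theorem 1.** *For every plan of problem* (1)–(2) *there is a plan with at most two free suppliers that costs at most $9/8$ times as much. Moreover, $\rho_k=9/8$ for every $k\ge2$.*

PROOF. We first choose functions with $L(1)\le\frac98c$. A rigid supplier receives (7). A flexible supplier with $y\ge\frac34$ receives the interval $[y,z]$ and the bound of Lemma 2(b) with $t_0=\frac34$. These suppliers are of type I.

For a flexible supplier with $y<\frac34$, put $g=\min\{z-1,1\}$ and $L(t)=\frac98c+\sigma(t-1)$. Here $\sigma=\frac98c$ if $z\ge2$, and

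$$\sigma=\max\left\{0,\ \max_{1<t\le z}\frac{f(t)-\frac98c}{t-1}\right\}\qquad\text{if } z<2 .$$

The inner maximum exists because the quotient tends to $-\infty$ as $t\to1$. By construction and (4), $L\ge f$ on $[1,z]$ and $L(0)\ge0$.

In fact $L\ge f$ on all of $[g,z]$. This is clear if $z\ge2$ or $\sigma=0$. Otherwise $L(t^*)=f(t^*)$ for some $t^*\in(1,z]$. For $g\le t<1$ we have $t^*-t\le1$, and (9) applied to the levels $t$ and $t^*$ gives $f(t)\le L(t)$.

If $g\le y$, give this supplier type I with interval $[y,z]$. If $g>y$, give it type II.

For each supplier of type II put $G=gX=\min\{M-X,X\}$. Let the leading supplier be one with the largest $G$. From now on, $f,c,y,z$ refer to the leading supplier.

If the critical supplier $i$ is of type I, or if $b\ge G_i$, then its level $t_i$ can be delivered at cost at most $L_i(t_i)$. We leave the leading supplier unchanged and are done. So let $i$ be of type II with

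$$b<G_i\le\min\{z-1,1\}.$$

We compare two exchanges. The first removes supplier $i$ and raises the leading supplier to level $1+b\le z$. Its value is at most $f(1+b)-\mu b$.

The second raises the volume of $i$ by some $d>0$, to a point of $[G_i,M_i]$, and lowers the leading supplier. If $C$ is the new cost of the leading supplier, the value is at most $C+\mu d$. We choose this exchange so that

$$d\,f(1+b)+b\,C\le\tfrac98c\,(b+d).\tag{11}$$

* If $b+1\le M_i$, take $d=1$ and remove the leading supplier. Then $C=0$, and (11) follows from (4).
* If $b+1>M_i$, take $d=G_i-b$ and move the leading supplier to level $\max\{y,1-d\}$. Since $2G_i\le M_i<b+1$, we have $b+2d<1$. If the new level is $1-d$, then (11) is (9). If it is $y$, then $C\le f(\frac34)$, and (11) follows from (10).

In the average of the two bounds with weights $d$ and $b$, the terms with $\mu$ cancel. By (11), one of the exchanges has value at most $\frac98c$. This proves the first assertion, so $\rho_k\le\frac98$ for $k\ge2$.

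For the lower bound, take $n$ suppliers with $\gamma=1$, $\alpha_i=\beta_i=0$, $m_i=1$ and $M_i=M\in(\frac43,2)$, and let $P=\frac43n$. No supplier can deliver twice. Equal shares give $\mathrm{OPT}\le\frac{16}9n$. In the identity

$$X^2=(1+M)X-M+(X-1)(X-M),\tag{12}$$

the last term is nonnegative for $X\in\{0,1,M\}$ and is always at least $-(M-1)^2/4$. Summing over the suppliers gives $\mathrm{OPT}_k\ge n(4+M)/3-k/4$. Letting $n\to\infty$ and then $M\to2$, we obtain $\rho_k\ge\frac98$. $\blacksquare$

## § 4. Plans with one free supplier

One might replace each supplier's cost by its least concave majorant and apply [2]. This estimate is too weak. For $\alpha=\gamma=1$, $\beta=0$, $m\to0$ and $M\to\infty$, the majorant at a volume $X\le1$ is at least $1+2X-o(1)$, while the cost is $1+X^2$. The ratio $(1+2X)/(1+X^2)$ reaches $(1+\sqrt5)/2$. We use the following functions instead.

For a flexible supplier and $\xi\in\{\frac49,\frac12\}$, put

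$$\sigma_\xi=\tfrac{16}{15}B+\min\left\{\xi(A+4Q),\ \tfrac{16}{15}(A+Q)\right\},\qquad L^\xi(t)=\tfrac43c+\sigma_\xi\left(t-\tfrac54\right).$$

With $D=\frac43c-A=\frac13(A+4B+4Q)$, we have

$$\sigma_\xi\le\tfrac{16}{15}c,\qquad\sigma_\xi\le3\xi D.\tag{13}$$

**Lemma 4.** *Let $\eta=\frac12$ if $\xi=\frac49$, and $\eta=\frac7{12}$ if $\xi=\frac12$. Then:*

(i) *$L^\xi(0)\ge0$ and $L^\xi\ge f$ on $[1,3]$; also $L^{1/2}\ge f$ on $[1,\infty)$;*

(ii) *$f(t)-L^\xi(t)\le\eta\,\sigma_\xi(1-t)$ for $0\le t\le1$;*

(iii) *$f(\frac12)\le L^\xi(\frac34)$.*

PROOF. (i) For $t\le\frac54$, (13) gives $L^\xi(t)\ge\frac{16}{15}ct$, and we use (4). For $t\ge\frac54$, either $L^\xi(t)=\frac{16}{15}ct$, or $L^\xi(t)$ is at least the bound in Lemma 2(c) for $\xi=\frac49$ and in Lemma 2(d) for $\xi=\frac12$.

(ii) The function $f-L^\xi$ is convex on $[0,1]$ and nonpositive at $1$. At $0$ it equals $\frac54\sigma_\xi-D$, which is at most $\eta\sigma_\xi$ by (13).

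(iii) We have $f(\frac12)+\frac12\sigma_\xi\le\frac54A+\frac{31}{30}B+\frac54Q\le\frac43c$. $\blacksquare$

**Theorem 2.** *For every plan of problem* (1)–(2) *there is a plan with at most one free supplier that costs at most $4/3$ times as much. Hence $\rho_1=4/3$.*

PROOF. The lower bound is the example of § 1. For the upper bound, give type I to the following suppliers:

* rigid suppliers, with (7);
* flexible suppliers with $y\ge\frac12$, with interval $[y,z]$ and the bound of Lemma 2(b) for $t_0=\frac12$;
* the other flexible suppliers with $z\le\frac32$, with interval $[y,z]$ and the bound of Lemma 2(a).

Substituting $t=\frac{17}{16}$ in the first two cases and $t=\frac98$ in the third shows that

$$L\left(1+\tfrac{1-y}8\right)\le\tfrac43c.\tag{14}$$

The remaining suppliers are flexible, with $y<\frac12$ and $z>\frac32$. Give them type II, with $L=L^{4/9}$ if $z\le3$ and $L=L^{1/2}$ if $z>3$. For them $L(\frac54)=\frac43c$. In particular, $L(1)\le\frac43c$ for every free supplier.

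Let the leading supplier be one of type II with the largest volume. From now on, $f,A,B,Q,c,D,y,z,\sigma_\xi$ refer to it. If the critical supplier $i$ is of type II, put $x=X_i$ and let $\eta$ be its constant from Lemma 4. If it is of type I, put $x=0$ and $\eta=\frac12$. In either case $x\le1$.

Define the reserve $s=\frac43\sum_{l\in S}c_l-\Lambda$. We claim that

$$s\ge\frac\mu8\left(x+\max\{x,b\}\right).\tag{15}$$

Let $t_l^-$ be the left end of $I_l$, and put $W=\sum_{l\in S}\big(L_l(1)-L_l(t_l^-)\big)$. By (14), the difference $\frac43c_l-L_l(1)$ is at least one eighth of the corresponding term of $W$ for type I. For type II it is one quarter of that term. Therefore $s\ge(W+\mu x)/8$. Clearly $W\ge\mu x$. Optimality in (8) also gives $W\ge\sum_{l\in S}\big(L_l(t_l)-L_l(t_l^-)\big)\ge\mu b$. This proves (15).

It remains to find an exchange of value at most $\frac43c+s$ after which at least one of its two suppliers is tight.

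**Case 1: $b\le\frac12$.** One exchange moves $i$ to the left end of its interval and the leading supplier to level $1+b<z$. Its value is at most $f(1+b)-\mu b$.

There is also an exchange in the opposite direction. If $a\ge1$, transfer the whole volume of the leading supplier to $i$. The new position of $i$ exceeds $x$, so the value is at most $\mu$. If $a<1$, move $i$ to the right end of its interval and the leading supplier to level $\max\{\frac12,1-a\}$. By convexity of $f$ on $[0,1]$, in both situations the value is at most $\max\{c,\ f(\frac12)+\mu\}$.

Now (6) with $w=\frac43$ gives

$$f(1+b)+bf(\tfrac12)\le\left(\tfrac43+b\right)A+\left(1+\tfrac32b\right)B+\left(\tfrac56(1+b)^2+\tfrac b4\right)Q\le\tfrac43(1+b)c.$$

For the coefficient of $Q$ it suffices, by convexity, to check $b=0$ and $b=\frac12$. Hence $f(1+b)-\mu b$ and $f(\frac12)+\mu$ cannot both exceed $\frac43c$, and one of the two exchanges succeeds.

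**Case 2: $b>\frac12$.** First try to lower the leading supplier. If $a\ge1$, transfer its whole volume to $i$, with value at most $\mu$. If $a<1$, transfer $d=\min\{a,1-y\}$. Then either $i$ reaches the right end of its interval, or the leading supplier becomes tight and $i$ reaches position $b+1-y>1\ge x$. The value is at most $f(1-d)+\mu d\le\max\{c,A+\mu\}$.

Suppose this exchange fails. Then $\mu>D+s$, and if $a\ge1$ then also $\mu>\frac43c+s$. Choose the unit of cost so that $\mu=1$. By (13),

$$\sigma_{4/9}\le\tfrac43(1-s),\qquad\sigma_{1/2}\le\tfrac32(1-s),\qquad\sigma_{4/9}\le\tfrac45(1-s)\ \text{ if } a\ge1.\tag{16}$$

Now lower $i$ to the position

$$p=\begin{cases}0,&b\le z-1,\\ \max\{b-(z-1),\ y_ix\},&b>z-1,\end{cases}$$

and raise the leading supplier by $u=b-p$. Since $y_ix<\frac12<b$, we have $0<u\le z-1$. The exchange is admissible, and one of its two suppliers becomes tight.

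Let $e$ be the new cost of $i$ minus the value of $L_i$ at its new level. By the definition of type I and Lemma 4(i), (ii),

$$e\le\eta\max\{x-p,0\}\le\eta x.\tag{17}$$

The value of the exchange is $f(1+u)-u+e$, so we must prove that

$$E:=f(1+u)-\tfrac43c-u+e\le s.\tag{18}$$

From (15) we have $s\ge x/4$ and $s\ge(x+b)/8\ge(x+u)/8$. We consider three ranges of $u$.

*The range $u\le\frac14$.* Both $b$ and $z-1$ exceed $\frac12$, so $i$ must be of type II with $p=y_ix$. As $y_i<\frac12$, Lemma 4(iii) gives

$$e\le\tfrac34x-p=\tfrac34x-b+u\le\tfrac x4+u.$$

By (4), $f(1+u)\le\frac43c$. Thus $E\le x/4\le s$.

*The range $\frac14<u\le2$.* Lemma 4(i) gives $f(1+u)-\frac43c\le\sigma_{4/9}(u-\frac14)$. By (17) and the first bound in (16), inequality (18) holds whenever

$$\Delta:=(4u+2)s-(u-1)-3\eta x\ge0 .$$

Let $\eta=\frac12$. If $u\le1$, then $s\ge x/4$ gives $\Delta\ge(1-u)(1-x)\ge0$. If $1\le u\le2$, then $s\ge(x+u)/8$ gives

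$$4\Delta\ge2u^2-3u+4+x(2u-5)\ge(2u+1)(u-1)\ge0 .$$

Let $\eta=\frac7{12}$ and $a<1$. Then $M_i>3x$, so $b=M_i-a>3x-1$. For $b'=\min\{b,2\}$ we have $u\le b'\le2$, $x\le(b'+1)/3$ and $s\ge(x+b')/8$. Therefore

$$12\Delta\ge3(2u+1)(x+b')-12(u-1)-21x\ge8ub'-10u-3b'+6,$$

where the second step uses that the middle expression decreases in $x$. The last expression is affine in $b'$. It equals $8u^2-13u+6>0$ at $b'=u$, and $6u>0$ at $b'=2$.

Let $\eta=\frac7{12}$ and $a\ge1$. Here we prove (18) directly. Since $p>\frac12-u$ and $x\le1$, (17) gives $e\le\frac7{12}x\min\{1,u+\frac12\}$. By the last bound in (16),

$$E-s\le\tfrac45(1-s)\left(u-\tfrac14\right)-u+\tfrac7{12}x\min\left\{1,u+\tfrac12\right\}-s .$$

The right side is affine in $u$ on $[\frac14,\frac12]$ and decreases for $u\ge\frac12$. As $s\ge x/4$, it is at most $\frac3{16}x-\frac14<0$ at $u=\frac14$, and at most $\frac{17}{60}x-\frac3{10}<0$ at $u=\frac12$.

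*The range $u>2$.* Lemma 4(i), (16) and (17) give

$$E\le\tfrac32(1-s)\left(u-\tfrac14\right)-u+\tfrac7{12}x .$$

Using $s\ge(x+u)/8$, we obtain

$$192(s-E)\ge(36u+15)(x+u)-96u+72-112x .$$

The right side is affine in $x$. It equals $36u^2-81u+72$ at $x=0$ and $36u^2-45u-25$ at $x=1$. Both are positive for $u\ge2$.

Thus (18) holds in every range. $\blacksquare$

## § 5. The rounding algorithm

The proofs give the following procedure. We count square roots and integer parts as arithmetic operations.

1. For each used supplier, equalize the lots and choose their best number. The cost is convex in $r$, so it suffices to round $X\sqrt{\gamma/\alpha}$ both ways and truncate to $[1,\lfloor X/m\rfloor]$. If $\alpha=0$, take $\lfloor X/m\rfloor$.
2. Assign the intervals and affine functions, and choose the leading supplier, as in § 3 or § 4.
3. Solve (8) by filling the intervals in increasing order of slope per unit of volume.
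4. If an exchange is needed, evaluate the two exchanges of the relevant case and keep the cheaper one.

Steps 1 and 2 take $O(1)$ operations per supplier. In particular, the maximum defining $\sigma$ in § 3 involves at most three quadratic pieces of $f$, since (3) and (5) give $\nu\le3$ for $t\le2$. Step 3 requires one sorting, and step 4 takes $O(1)$ operations. We record each supplier's deliveries by their number and common size. This establishes the following result.

**Theorem 3.** *Given the volumes $X_1,\dots,X_n$ of any plan of problem* (1)–(2), *the plans in Theorems 1 and 2 can be constructed in $O(n\log n)$ arithmetic operations.*

The proofs describe each supplier only through its own $X,A,B,Q,y,z$. All three theorems therefore remain true when the storage coefficient $\gamma>0$ depends on the supplier.

## § 6. Single deliveries and plans without free suppliers

Repeated deliveries are essential for these bounds. Suppose each supplier may deliver at most once, as in §§ 2–3 of [1]. Take $\gamma=1$, $\alpha_i=\beta_i=0$, $m_i=1$, $M_i=M\ge2$ and $P=2n$. Equal shares cost $4n$. By (12), a plan with at most $k$ free suppliers costs at least

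$$n(M+2)-k(M-1)^2/4 .$$

Letting $n\to\infty$ and then $M\to\infty$ shows that the ratio is unbounded for every fixed $k$.

At least one free supplier is also necessary, even with repeated deliveries. Take a single supplier with $\alpha=\gamma=1$, $\beta=0$, $m=\varepsilon$ and $M=1/\varepsilon$, and let $P=1$. One lot of size $1$ costs $2$. A plan of minimum lots costs at least $1/\varepsilon$, and a plan that uses the full capacity costs at least $2/\varepsilon$. Hence $\rho_0=\infty$, and $\rho_k$ is determined for every $k\ge0$.

## References

[1] Burlakova N.I., Servakh V.V. An algorithm of logistic costs minimization under constraints on supply volumes // Journal of Mathematical Sciences. 2015. V. 211, N 6. P. 752–759. arXiv:1311.1055.

[2] Chauhan S.S., Proth J.-M. The concave cost supply problem // European Journal of Operational Research. 2003. V. 148, N 2. P. 374–383.

[3] Chauhan S.S., Eremeev A.V., Romanova A.A., Servakh V.V., Woeginger G.J. Approximation of the supply scheduling problem // Operations Research Letters. 2005. V. 33, N 3. P. 249–254.

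[4] Eremeev A.V., Romanova A.A., Servakh V.V., Chauhan S.S. Approximation solution of the supply management problem // Journal of Applied and Industrial Mathematics. 2007. V. 1, N 4. P. 433–441.

[5] Ng C.T., Kovalyov M.Y., Cheng T.C.E. An FPTAS for a supply scheduling problem with non-monotone cost functions // Naval Research Logistics. 2008. V. 55, N 3. P. 194–199.

[6] Rosenblatt M.J., Herer Y.T., Hefter I. An acquisition policy for a single item multi-supplier system // Management Science. 1998. V. 44, N 11. P. S96–S100.

[7] Lim W.-S., Ou J., Teo C.-P. Inventory cost effect of consolidating several one-warehouse multiretailer systems // Operations Research. 2003. V. 51, N 4. P. 668–672.

[8] Roundy R. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems // Management Science. 1985. V. 31, N 11. P. 1416–1430.
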